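# Pruned Only Once: Contrastive Critics Rank States by Their Order of Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-goal contrastive RL (SGCRL) explores by moving toward states whose representations resemble the goal's. Existing theory explains this by pruning: training on one batch of goal-free states drives their goal similarity to zero. We ask what happens when the same states arrive one at a time. In a tabular model retrained to a global optimum after every discovery, we show that similarity is redistributed rather than removed. It also becomes sorted exactly by order of discovery, although the loss treats all states identically. We prove this ranking, for any number of states, for InfoNCE gradient flow when the initial similarity is below an absolute constant. For a critic that moves to the nearest optimum, we prove it at every initial similarity. The resulting reward lets a greedy actor solve combination locks in linearly many episodes, where a fully pruned reward needs exponentially many.

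## 1 Introduction

SGCRL solves long-horizon tasks while always commanding one distant goal [2]. Bastankhah et al. [1] trace this behavior to an implicit reward, the *ψ-similarity* between the embedding of a state and the embedding ψ(g) of the goal. Every state starts out resembling the goal. Their Theorem 2 says that contrastive training on a batch of goal-free data makes the whole batch orthogonal to ψ(g).

That account leaves the reward flat on the explored region, so it gives a greedy actor no way back to the frontier. It also assumes that the data arrive together. This could matter, because the loss is rotation invariant and does not involve ψ(g) until the goal is found. Optimality fixes the shape of the learned representation, whereas the reward depends on its orientation.

We therefore ask: *does a fully trained critic remember the order in which states were discovered?* In the simplest sequential version of the model of [1], it does. We show that **pruning to zero happens only once**, after which total squared similarity obeys a conservation law. We then show that **the similarity ranks states by recency**, with an explicit geometric profile. Finally, we show that **this ranking returns the actor to the frontier**, which can give an exponential speedup and can also trap it.

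## 2 Related Work

The closest work is [1]. Its Appendix D.5 notes that adding rooms to the buffer breaks the symmetry behind its theorem. It observes empirically that new rooms push older ones away from the goal, and interprets this as progress toward zero similarity. In our model the dependence on order survives at convergence.

Krasheninnikov et al. [3] found empirically that language models arrange datasets along one direction in training order, even after further training on their shuffled union. Ger and Barak [4] show that quantities invisible to the loss can store training history in recurrent networks. Sweeney [5] studies the trace left by non-commuting updates. Our contribution is a proof of an exact ranking, for arbitrarily many items, at a global optimum of a symmetric loss.

Several ingredients are known. Regular simplices minimize losses of our type [6]. The nearest orthonormal frame is given by the polar decomposition [7], and nearest simplices have been used to guide training [8]. The idea that changes of shape produce a net rotation comes from geometric phases [9, 10]. Returning to the frontier is an explicit design principle of Go-Explore [11].

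## 3 Preliminaries

**Embeddings.** Number the non-goal states $1,2,\dots$ in order of discovery. As in the tabular model of [1], state $i$ has a unit embedding $u_i$. The goal embedding $z=\psi(g)$ stays fixed while the goal is unvisited. Embeddings are initialized as

$$u_i^0=c\,z+\sqrt{1-c^2}\,\xi_i,\qquad 0<c<1,$$

where $z,\xi_1,\xi_2,\dots$ are orthonormal. This is the high-dimensional limit of the Gaussian initialization in [1].

**A growing buffer.** At stage $n\ge2$ the buffer holds each of the states $1,\dots,n$ once, as its own positive example. This is the matched-pairs data of [1, Theorem 2] with a single embedding table. The InfoNCE loss is

$$L_n=-\sum_{j\le n}\log\frac{\exp(u_j^\top u_j)}{\sum_{i\le n}\exp(u_i^\top u_j)} .$$

Its minimizers are the regular simplices, with $u_i^\top u_j=-1/(n-1)$ for $i\ne j$.

**Retraining.** Stage $n$ starts from the previous embeddings together with $u_n^0$. We consider two critics.

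- The *gradient-flow critic* follows the gradient flow of $L_n$ on the unit spheres until convergence. This is the continuous-time form of the update-and-normalize rule of [1].
- The *nearest-optimum critic* moves to the minimizer with the least total squared displacement.

We write $h_i^{(n)}=u_i^\top z$ for the ψ-similarity of state $i$ at the end of stage $n$.

## 4 Sequential discovery turns ψ-similarity into a recency signal

If all $n$ states are trained together from initialization, every similarity converges to zero, as [1] predicts. Three states already show what changes when they arrive in turn. The first two become antipodal and orthogonal to $z$. The third is orthogonal to both, so by symmetry it never moves, and the first two swing behind it. The result is

$$h^{(3)}=(-c/2,\,-c/2,\,c).$$

The third state has been trained to optimality and has lost none of its similarity. This section describes the general pattern. All proofs are in Appendix A.

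### 4.1 The critic redistributes goal similarity

**Theorem 1 (Conservation).** *For either critic and every $c\in(0,1)$:*

*(a) Every stage ends at a global minimizer, and*

$$\sum_{i\le n}h_i^{(n)}=0,\qquad \sum_{i\le n}\big(h_i^{(n)}\big)^2=\frac{n}{n-1}\,m_n,\qquad m_n:=\frac{(n-2)c^2}{1+(n-3)c^2}.$$

*(b) There is $\delta(c)>0$ such that, of any two consecutive stages, at least one ends with $\max_i|h_i|\ge\delta(c)$.*

Part (a) comes from counting dimensions. A batch of $n$ fresh vectors spans $n$ dimensions, while a simplex needs only $n-1$. The spare dimension lets a single batch discard the goal direction. Each later state supplies one dimension and requires one, so nothing more can be discarded. Since $m_n\to1$, the goal direction returns to the span of the visited states.

Part (a) alone would allow the similarity to spread thinly, with entries of order $n^{-1/2}$. Part (b) shows that the reward does not flatten in this way.

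### 4.2 Similarity is sorted by order of discovery

Say that stage $n$ is *ranked* if

$$h_1^{(n)}=h_2^{(n)}<h_3^{(n)}<\dots<h_n^{(n)}\qquad\text{and}\qquad h_{n-1}^{(n)}<c .$$

The tie is unavoidable, since the first two states begin training together.

**Theorem 2 (Nearest optimum).** *For the nearest-optimum critic and every $c=\sin\theta$ with $0<\theta<\pi/2$, every stage is ranked. For each fixed age $j\ge0$,*

$$\lim_{n\to\infty}h^{(n)}_{n-j}=\sin(\theta/2)\cos^j(\theta/2).$$

**Theorem 3 (Gradient flow).** *There are absolute constants $c_0,C>0$ such that, for the gradient-flow critic and every $0<c\le c_0$, every stage is ranked. For all $n\ge c^{-4}$,*

$$\max_{0\le j<n}\Big|h^{(n)}_{n-j}-\frac c2\,e^{-c^2j/8}\Big|\le Cc^2 .$$

The threshold $c_0$ does not depend on $n$, so the ranking survives arbitrarily many rounds of retraining.

Intuitively, a new state overlaps each old state in proportion to that state's similarity. Repulsion therefore shrinks all old similarities by nearly the same factor, which preserves their order. The newcomer retains the squared similarity that they lose. The delicate step is to show that it finishes ahead of its predecessor, since the margin is only of order $c^3+c/n$.

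## 5 How does recency influence the actor?

Consider a deterministic environment. The actor chooses the action whose successor has the highest ψ-similarity, breaking ties uniformly. This is the zero-temperature version of the tabular actor in [1]. Each episode starts at state 1 and ends at the first new state, or after $T$ steps. The critic is retrained after each discovery.

A *combination lock* has states $1,\dots,n$, goal $n$, and $K\ge2$ actions. All actions at state 1 lead to state 2. At each state $2\le i<n$, one action leads to $i+1$ and the others lead to earlier states. We compare with the *pruned reward*, which is 0 on visited states and keeps its initial value elsewhere.

**Corollary 4.** *Use either critic under the hypotheses of Theorem 2 or 3.*

*(a) On every combination lock with $T\ge n-1$, the goal is found in $n-1$ episodes. If all wrong actions lead to state 1, the pruned reward needs at least $K^{n-3}/T$ episodes in expectation.*

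*(b) There is a four-state environment in which the goal is never found with probability $1/2$, although the pruned reward finds it almost surely.*

In this model, the agent behaves like depth-first search without backtracking.

## 6 Conclusion

A contrastive critic can store the order of its experience in an orientation that its loss cannot see. SGCRL reads this orientation as reward. This gives a source of directed exploration even when the positive pairs carry no temporal information.

**Limitations.** The exact ranking for gradient flow is proved only for $c\le c_0$, and we have not computed $c_0$. For $c$ near 1, the regime emphasized in [1], we prove Theorem 1 for gradient flow and the ranking only for the nearest-optimum critic. Our model has high-dimensional embeddings, equal buffer weights and complete retraining. The experiments of [1] use low-dimensional embeddings, visit frequencies and temporal positives, and our theorems do not cover them. We report no experiments.

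# Appendix

## A Theoretical results

**Notation.** Let $s=\sqrt{1-c^2}$, $\kappa_n=n/(n-1)$, $J=\mathbf 1\mathbf 1^\top$, $\Pi=I-J/n$ and $E_n=\mathbf 1^\perp\subset\mathbb R^n$. Padding with a zero gives $E_{n-1}\subset E_n$. The matrix $\Psi$ has rows $u_i$, and

$$G=\Psi\Psi^\top,\quad G^*=\kappa_n\Pi,\quad X=G-G^*,\quad \bar u=\Psi^\top\mathbf 1,\quad r=X\mathbf 1=\Psi\bar u .$$

Vector norms $|\cdot|$ are Euclidean and matrix norms $\|\cdot\|$ are Frobenius, including inside $O(\cdot)$. Implied constants are absolute unless stated otherwise.

### A.1 Convergence and proof of Theorem 1(a)

Let $Z_i=\sum_je^{G_{ij}}$, and let $Z^*\ge n$ be its value at $G^*$. After a constant rescaling of time, the gradient flow is $\dot\Psi=-S\Psi$, where

$$S_{ij}=\frac{Z^*}{2}e^{X_{ij}}\Big(\frac1{Z_i}+\frac1{Z_j}\Big)\quad(i\ne j),\qquad S_{ii}=-\sum_{j\ne i}S_{ij}G_{ij}. \tag{1}$$

The loss is strictly convex in the entries $G_{ij}$, $i<j$, and its partial derivatives are a fixed positive multiple of $S_{ij}$. At $G^*$ these are all equal, and $\sum_{ij}X_{ij}=|\bar u|^2\ge0$. Hence $G^*$ is the unique optimal Gram matrix.

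We use three published facts.

1. Gradient trajectories of an analytic function on a compact analytic Riemannian manifold converge [12].
2. Local minima of such a function are Lyapunov stable [13]. Consequently, the limit is continuous in the starting point wherever that limit is a local minimum.
3. The nearest matrix with orthonormal rows to a matrix $Y$ of full row rank is its polar factor $(YY^\top)^{-1/2}Y$ [7]. Minimizers of $L_n$ have fixed norm and satisfy $\Psi=\Pi\Psi$. So the nearest one is $\sqrt{\kappa_n}$ times the polar factor of $\Pi\Psi(0)$, viewed as a map onto $E_n$.

*One batch.* If all states start from initialization, symmetry keeps the similarities equal and keeps all off-diagonal $G_{ij}$ equal to some $\omega$. Then $\dot\omega=-2S_{12}(1-\omega)(1+(n-1)\omega)$. Thus $G\to G^*$, and the similarities tend to zero. For $n=2$, reflection symmetry identifies the limit as $\pm(\xi_1-\xi_2)/\sqrt2$. Fact 3 gives the same answer.

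**Lemma 1.** *Let $n\ge3$. Start the flow from a regular simplex $u_1,\dots,u_{n-1}$ and a unit vector $u_n$ outside its span. Then it converges to a regular simplex in the span of these $n$ vectors.*

*Proof.* By (1), the rows stay in that span, which we identify with $\mathbb R^{n-1}$. Define $\Delta\in\mathbb R^n$ by $\Delta^\top y=\det[y,\Psi]$. Differentiating gives $\dot\Delta=(S-(\operatorname{tr}S)I)\Delta$.

With a suitable orientation, $\Delta(0)$ is a positive multiple of $(1,\dots,1,0)$. The off-diagonal entries of $S$ are positive, so all $\Delta_i(t)>0$ for $t>0$. Hadamard's inequality gives $\Delta_i\le1$. Using $\Delta_j/\Delta_i+\Delta_i/\Delta_j\ge2$,

$$\frac{d}{dt}\sum_i\log\Delta_i\ \ge\ \sum_{i\ne j}S_{ij}-(n-1)\operatorname{tr}S=(n-1)\sum_{i\ne j}S_{ij}X_{ij}.$$

By convexity, the right side is at least a fixed positive multiple of $L_n-\min L_n$. This excess is nonincreasing and $\sum_i\log\Delta_i\le0$, so the excess tends to zero. Fact 1 finishes the proof. ∎

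For either critic, stage $n$ therefore ends at a simplex spanning

$$V_n=\operatorname{span}(\xi_1-\xi_2,\ u_3^0,\dots,u_n^0).$$

The first spanning vector is orthogonal to $z$ and to the others. The others have Gram matrix $s^2I+c^2J$, and each has inner product $c$ with $z$. So the projection of $z$ on $V_n$ has squared norm $(n-2)c^2/(s^2+(n-2)c^2)=m_n$. A simplex satisfies $\sum u_i=0$ and $\sum u_iu_i^\top=\kappa_nI$ on its span. This proves Theorem 1(a). ∎

### A.2 One stage as a rotation

Let $x^{(n)}=h^{(n)}/\sqrt{\kappa_n}$. Fix $n\ge3$, and write $x=x^{(n-1)}$ and $m=m_{n-1}=|x|^2$.

The map $v\mapsto(u_i^\top v)_{i<n}/\sqrt{\kappa_{n-1}}$ is an isometry from $V_{n-1}$ onto $E_{n-1}$. Extend it to $V_n\to E_n$ by sending the unit normal on the side of $u_n^0$ to $\nu=\nu_n=\sqrt{\kappa_n}\,\Pi e_n$.

In these coordinates $u_n^0=a+\sigma\nu$, and the projection of $z$ is $x+q\nu$, where

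$$a=cx,\qquad \sigma=\sigma_n=\sqrt{1-a^\top a}\in[s,1],\qquad q=c(1-m)/\sigma\in[0,c].$$

Here we used $\xi_n\perp V_{n-1}$ and $z^\top u_n^0=c$. With $P$ the projector onto $E_{n-1}$,

$$\Psi(0)=\sqrt{\kappa_{n-1}}\,P+e_n(a+\sigma\nu)^\top. \tag{2}$$

For any $a\in E_{n-1}$ with $|a|<1$, Lemma 1 shows that the flow from (2) ends at $\sqrt{\kappa_n}R(a)$, where $R(a)$ is orthogonal on $E_n$. Thus

$$x^{(n)}=R(cx)(x+q\nu). \tag{3}$$

The map $R$ is continuous by Fact 2. It satisfies $R(\tau a)=\tau R(a)\tau$ for every transposition $\tau$ of old indices. In particular, $h_1=h_2$ at every stage.

Also $R(0)=I$. Indeed, when $a=0$, symmetry keeps $u_n=\nu$ and keeps each old difference $u_i-u_j$ a multiple of $e_i-e_j$. This multiple never vanishes, by uniqueness of solutions, so it stays positive.

For the nearest-optimum critic, (3) holds with $R(a)$ replaced by the polar factor $U_0(a)$ of $\Pi\Psi(0)$.

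### A.3 Proof of Theorem 2

Let $b=b_n=\sqrt{(n-2)/n}$. Then $\Pi\Psi(0)=\sqrt{\kappa_{n-1}}\,(P+b\nu(a+\sigma\nu)^\top)$. Its polar factor is the identity on the orthogonal complement of $a$ and $\nu$. In the basis $(a/|a|,\nu)$ it is

$$\frac1D\begin{pmatrix}1+b\sigma&-b|a|\\ b|a|&1+b\sigma\end{pmatrix},\qquad D=\sqrt{1+2b\sigma+b^2}.$$

For $a=0$ it is the identity. Using $\sigma-cq=s^2/\sigma$ and $q\sigma=c(1-m)$, we obtain $U_0(a)(x+q\nu)=\lambda_nx+\eta_n\nu$, where

$$\lambda_n=\frac{1+bs^2/\sigma}{D},\qquad \eta_n=\frac{bc+q}{D}\ge\frac c4 .$$

Equivalently,

$$h_n^{(n)}=\eta_n,\qquad h_i^{(n)}=\kappa_nb_n\lambda_n\,h_i^{(n-1)}-\frac{\eta_n}{n-1}\quad(i<n). \tag{4}$$

The old states keep their order, and stages 2 and 3 are ranked. For $n\ge4$, the newest gap is $\Gamma_n=\kappa_n(\eta_n-b_n\lambda_n\eta_{n-1})$. We show that it is positive.

The derivative of $(bc+q)/D$ in $b$ is $cm(1+bs^2/\sigma)/D^3\ge0$. Also $(c+q)\sigma=(1+\sigma)(\sigma-s^2)/c$. Raising $b$ to 1 therefore gives

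$$\eta_n\le\sqrt{\frac{1+\sigma_n}2}\ \frac{1-s^2/\sigma_n}{c}\le c. \tag{5}$$

Put $p=s^2/\sigma_{n-1}$, so that $s^2\le p\le s\le\sigma$. The formula for $m_{n-1}$ gives

$$\sigma_n^2=s^2\,\frac{1+(n-3)c^2}{1+(n-4)c^2},$$

and hence $\sigma^2+p^2=2s^2$. Consequently,

$$(1+\sigma)(\sigma-s^2)-(1-p)(\sigma+s^2)=(\sigma-p)(p-s^2)\ge0 .$$

It follows that

$$\frac{\eta_n}{b\lambda_n}\ge\frac{(c+q)\sigma}{\sigma+bs^2}\ge\frac{\sigma+s^2}{\sigma+bs^2}\cdot\frac{1-p}{c}.$$

Dividing by (5) at stage $n-1$ yields

$$\frac{\eta_n}{b_n\lambda_n\eta_{n-1}}\ge\frac{\sigma_n+s^2}{\sigma_n+b_ns^2}\sqrt{\frac2{1+\sigma_{n-1}}}>1. \tag{6}$$

So $\Gamma_n>0$. Together with (5), this shows that every stage is ranked.

As $n\to\infty$, we have $b\to1$, $q\to0$ and $\sigma\to\cos\theta$. Hence $\eta_n\to\sin(\theta/2)$ and $\lambda_n\to\cos(\theta/2)$, and (4) gives the limit profile. ∎

We will also need a quantitative gap. For $c\le1/2$, the middle expression in (6) is at least $(1+\frac3{8n})(1+c^2m_{n-2}/8)$. For $n\ge5$, either $m_{n-2}\ge1/2$ or $c^2\le5/n$. Since $\eta_n\ge c/4$,

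$$\Gamma_n\ge(c^3+c/n)/C. \tag{7}$$

### A.4 Estimates uniform in the number of states

We allow complex $\Psi$ in Lemmas 2 and 3, keeping $G=\Psi\Psi^\top$ with unit diagonal. The flow preserves this constraint. Let $\circ$ denote the entrywise product, let $F_{ij}=e^{X_{ij}}-1$, and put

$$\mu=|r|+\|X\|^2,\qquad \mathcal F(X)=F-\operatorname{diag}((F\circ X)\mathbf 1),$$

$$N(X)=\tfrac12X\circ X-\operatorname{diag}((X\circ X)\mathbf 1).$$

On bounded sets, $\mathcal F$ is Lipschitz and $\mathcal F(X)=X+N(X)+O(\|X\|^3)$, uniformly in $n$.

**Lemma 2.** *Suppose $\|X\|+|r|$ is bounded and $n$ is large in terms of that bound. Write $S=J-\operatorname{diag}r+B$. With constants depending only on the bound, there is a vector $y=O(\mu/n)$ such that*

$$B=\mathcal F(X)-\tfrac12(y\mathbf 1^\top+\mathbf 1y^\top)+O(\mu/n),\qquad B\mathbf 1=O(\mu), \tag{8}$$

$$\dot X=-(\mathbf 1r^\top+r\mathbf 1^\top)-2X+O(\mu+\|X\|/n),\qquad \dot r=-(nI+J)r+O(\mu). \tag{9}$$

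*Proof.* Set $y_i=1-Z^*/Z_i$. We have $Z_i-Z^*=e^{-1/(n-1)}(F\mathbf 1)_i$ and $F\mathbf 1=r+O(\|X\|^2)$. Hence $y=O(\mu/n)$. By (1),

$$B_{ij}=F_{ij}-\tfrac12(1+F_{ij})(y_i+y_j)\quad(i\ne j),\qquad B_{ii}=\sum_{j\ne i}B_{ij}\Big(\frac1{n-1}-X_{ij}\Big).$$

The vector of off-diagonal row sums is $O(|F\mathbf 1|+n|y|)=O(\mu)$. The matrix with entries $F_{ij}(y_i+y_j)$ is $O(|y|)$. So is the vector with entries $\sum_j(1+F_{ij})X_{ij}(y_i+y_j)$. This proves (8), and in particular $B=X+O(\mu)$. Next,

$$\dot X=-(\mathbf 1r^\top+r\mathbf 1^\top)+(\operatorname{diag}r-B)G+G(\operatorname{diag}r-B).$$

Substituting $G=\kappa_n\Pi+X$ gives the first equation in (9). Multiplying the exact identity by $\mathbf 1$ gives $\dot r=-(nI+J)r+(\operatorname{diag}r-B)r+G(r-B\mathbf 1)$, which gives the second. ∎

**Lemma 3.** *Suppose the rows of $\Psi(0)$ lie in the complexification of $E_n$, and its singular values on that space lie in $[3/4,5/4]$. Suppose $|r(0)|\le2$ and $\|X(0)\|+n^{-1/2}\le\delta$, with $\delta$ below an absolute constant. Then*

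$$\|X(t)\|\le C\delta e^{-t},\qquad |r(t)|\le2e^{-nt/2}+C\delta^2e^{-2t}/n,\qquad \int_0^\infty\|\dot\Psi\|\,dt\le C\delta .$$

*Proof.* Consider the time interval on which $\|X\|$ stays below a small absolute constant, $|r|\le3$, and $\|\Psi-\Psi(0)\|\le1/4$. Since $J$ is positive semidefinite, (9) gives

$$\tfrac d{dt}\|X\|\le-\tfrac32\|X\|+3\sqrt n\,|r|,\qquad \tfrac d{dt}|r|\le-\tfrac n2|r|+C\|X\|^2 .$$

So $v=\|X\|+8|r|/\sqrt n$ satisfies $\dot v\le-v$ and $v(0)\le16\delta$. This gives the first bound, and Grönwall's inequality gives the second.

Since $r=\Psi\bar u$, we have $|\bar u|\le2|r|$. Thus $\|\dot\Psi\|\le C(\sqrt n|r|+\|X\|)$, which gives the third bound. For small $\delta$ these bounds keep all three conditions strict, so the interval is $[0,\infty)$. ∎

Write $v\wedge w=vw^\top-wv^\top$, and let $a^2,a^3$ denote entrywise powers.

**Lemma 4.** *There are absolute constants $\rho_0,C>0$ with the following property. Let $a,a'\in E_{n-1}$ be real, with $|a|,|a'|,n^{-1/2}\le\rho_0$, and put $\rho=|a|+n^{-1/2}$. Then*

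$$\|R(a)-R(a')\|\le C|a-a'|, \tag{10}$$

*and $R(a)=U_0(a)+W+O(\rho^4)$, where*

$$W=\Big(\frac{|a|^2}{24}+\frac1{4n}\Big)e_n\wedge a-\frac1{24}\,e_n\wedge a^3+\frac1{48}\,a\wedge a^2 .$$

*Proof.* Let $A=ae_n^\top+e_na^\top$. From (2), $\Psi(0)=\Pi+O(\rho)$ and

$$X(0)=\sqrt{\kappa_{n-1}}A+\frac{e_n\mathbf 1^\top+\mathbf 1e_n^\top}{n-1}+O(1/n),\qquad r(0)=e_n+\sqrt{\kappa_{n-1}}\,a. \tag{11}$$

So Lemma 3 applies with $\delta=O(\rho)$, also for complex $a$ in a ball of absolute radius. On this ball, $\Psi(t)$ is holomorphic in $a$ and converges uniformly. Thus $R(a)-R(0)$ extends holomorphically with an absolute bound. Cauchy's estimate along complex lines gives (10) on a smaller ball.

Now let $a$ be real. Lemma 3 gives $\|X\|=O(\rho e^{-t})$, $\int|r|\,dt=O(1/n)$ and $\int\mu\,dt=O(\rho^2)$.

*Step 1: the angular velocity.* Put $H=\Pi X\Pi$. Take the polar decomposition $Y=\Pi\Psi=QU$ on $E_n$, with $Q=(\kappa_n\Pi+H)^{1/2}$. Then $U$ runs from $U_0(a)$ to $R(a)$. Let $\Omega=\dot UU^\top$, which is skew.

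We have $\Psi=Y+\mathbf 1\bar u^\top/n$ and $\Pi S\mathbf 1=O(1)$. Hence $\dot Y=-MY+O(|r|/n)$, where by (8)

$$M=\Pi S\Pi=H+N(X)-\operatorname{diag}r+O(\rho\mu).$$

In this expression we dropped the projectors around $N(X)-\operatorname{diag}r$. Its vector of row sums is $O(\mu)$, so this costs $O(\mu/\sqrt n)$.

Subtracting from $\dot YU^\top=\dot Q+Q\Omega$ its transpose gives

$$Q\Omega+\Omega Q=[Q,M]+O(|r|/n).$$

Since $Q$ commutes with $H$, we have $[Q,M]=[Q-\sqrt{\kappa_n}\Pi,\ M-H]$. The first argument is $H/2+O(\rho^2)$ and the second is $O(\mu)$. In an eigenbasis of $Q$, the map $\Omega\mapsto Q\Omega+\Omega Q$ multiplies each entry by $2+O(\rho)$. Therefore

$$\Omega=\tfrac14[H,\ N(X)-\operatorname{diag}r]+O(\rho^2\mu).$$

In particular, $\int\|\Omega\|\,dt=O(\rho^3)$. As $U=\Pi+O(\rho)$ throughout, $R(a)=U_0(a)+\int\Omega\,dt+O(\rho^4)$.

*Step 2: integration.* By (9) and (11), $\dot H=-2H+O(\mu+\|X\|/n)$ and $H(0)=A+O(\rho^2)$. So $H=e^{-2t}A+O(\rho^2)$ for all $t$. Since $X=H+O(|r|/\sqrt n)$, also

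$$N(X)=e^{-4t}N(A)+O(\rho^3+\rho^2|r|).$$

Let $\hat r=\int_0^\infty e^{-2t}r\,dt$. Integrating (9) against $e^{-2t}$ gives $((n+2)I+J)\hat r=e_n+O(\rho)$. Hence $\hat r=e_n/n+O(\rho/n)$. Substituting first for $H$ and then for $N(X)$,

$$\int_0^\infty\Omega\,dt=\frac1{24}[A,N(A)]-\frac1{4n}[A,e_ne_n^\top]+O(\rho^4).$$

Finally,

$$N(A)=\tfrac12\big(a^2e_n^\top+e_n(a^2)^\top\big)-\operatorname{diag}(a^2)-|a|^2e_ne_n^\top.$$

Using $a_n=0$, we get $[A,e_ne_n^\top]=-e_n\wedge a$ and

$$[A,N(A)]=\tfrac12\,a\wedge a^2-e_n\wedge a^3+|a|^2\,e_n\wedge a .$$

These terms sum to $W$. ∎

### A.5 Proof of Theorem 3

We first choose a large absolute $n_1$, and then a small $c_0\le1/2$. The proof is by induction on $n$.

*Stages $n\le n_1$.* As $c\to0$, continuity gives $R(cx)\to I$, and $q/c\to1$. By (3), $x^{(n)}/c\to\sum_{k=3}^n\nu_k$. In this limit, entry $i$ exceeds entry $i-1$ by $\sqrt{\kappa_3}$ when $i=3$, and by $\sqrt{\kappa_i}-1/\sqrt{\kappa_{i-1}}>0$ when $i\ge4$. Also $h_n^{(n)}/c\to1$ for $n\ge3$. These finitely many stages are therefore ranked for small $c$.

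*Old states keep their order.* Let $n>n_1$, let $\tau$ exchange old indices $i,j$, and write $x'=x^{(n)}$. By (3) and equivariance,

$$x'-\tau x'=R(cx)(x-\tau x)+\big(R(cx)-R(c\tau x)\big)(\tau x+q\nu).$$

By (10) and $R(0)=I$, this differs from $x-\tau x$ by at most $Cc\,|x-\tau x|$. Thus $x_i'-x_j'=(1+O(c))(x_i-x_j)$. The sign is preserved, however small the difference is.

*The new state ranks first.* Let $\varepsilon_n=c^4+cn^{-3/2}$. The weighted AM–GM inequality gives $c^2/n\le\varepsilon_n$.

Apply Lemma 4 to $x+q\nu$, whose norm is $\sqrt{m_n}\le\min(1,c\sqrt n)$. The remainder contributes $O(\varepsilon_n)$. Since $W=O(c^3+c/n)$, so do $qW\nu$ and $(\sqrt{\kappa_n}-1)Wx$. Entry $i$ of $(a\wedge a^2)x$ is $O(c^3|x_i|)$. Hence (4) becomes

$$\begin{aligned}h_n^{(n)}&=\eta_n+f_n+O(\varepsilon_n),\\ h_i^{(n)}&=\big(\kappa_nb_n\lambda_n+O(c^3)\big)h_i^{(n-1)}-\frac{\eta_n}{n-1}+O(\varepsilon_n),\end{aligned} \tag{12}$$

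where

$$f_n=\frac{c^3}{24}\Big(|x|^4-\sum_ix_i^4\Big)+\frac{c|x|^2}{4n}.$$

The numbers $\eta_n$ and $\lambda_n$ are exactly those of A.3, because both critics have the same $m_{n-1}$.

The correction $f_n$ can be as large as the gap, but it nearly cancels between consecutive stages. By (3) and (10), $|x^{(n-1)}-x^{(n-2)}|=O(c)$. Therefore

$$f_n-f_{n-1}=O(c^4+c^2/n+c/n^2)=O(\varepsilon_n).$$

Also $\kappa_nb_n\lambda_n=1+O(c^2+n^{-2})$ and $h_{n-1}^{(n-1)}=O(c)$. Applying (12) at stages $n-1$ and $n$ gives

$$h_n^{(n)}-h_{n-1}^{(n)}=\Gamma_n+O(\varepsilon_n).$$

Since $\varepsilon_n\le(c+n^{-1/2})(c^3+c/n)$, the bound (7) makes this positive when $n_1$ is large and $c_0$ is small.

By (5), $c-\eta_n\ge s^2(1/\sigma-1)/c\ge s^2cm/2\ge f_n$. So $h_{n-1}^{(n)}\le c-\Gamma_n+O(\varepsilon_n)<c$. This completes the induction.

*The profile.* Let $n\ge c^{-4}$. At every stage $l\in[n/2,n]$, we have $1-m_{l-1}=O(c^2)$, $b_l=1+O(c^4)$ and $\sigma_l=s+O(c^4)$. So (12) reads

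$$h_l^{(l)}=c/2+O(c^3),\qquad h_i^{(l)}=\big(1-c^2/8+O(c^3)\big)h_i^{(l-1)}+O(c^4).$$

For small $c$, each multiplier lies in $(0,e^{-c^2/10}]$, so the additive errors sum to $O(c^2)$. A product of $j$ multipliers differs from $e^{-c^2j/8}$ by $O(c^3je^{-c^2j/10})=O(c)$. This proves the estimate for states $i\ge n/2$. For earlier states, both the similarity and the claimed profile are $O(e^{-c^2n/20}+c^2)=O(c^2)$. ∎

### A.6 Proof of Theorem 1(b)

For the nearest-optimum critic, the claim follows from $\eta_n\ge c/4$.

For gradient flow, fix $c$ and suppose the claim fails. Then $\|h^{(n-1)}\|_\infty\to0$ and $\|h^{(n)}\|_\infty\to0$ along some sequence of stages. Part (a) forces $n\to\infty$. Hence $m\to1$, $q\to0$, and $\hat a=a/|a|$ satisfies $\|\hat a\|_\infty\to0$. We show that $h_n^{(n)}\ge c/2-o(1)$, a contradiction.

*A planar system.* In the plane of $\hat a$ and $\nu$, with $\omega=v^\top u$, solve

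$$\dot v=-(|v|^2-1)v-\omega u,\qquad \dot u=-\omega(v-\omega u),\qquad v(0)=\hat a,\quad u(0)=a+\sigma\nu .$$

Then $|u|=1$ and $|v|\le1$. The quantity $\alpha=|v|^2-\omega^2$ satisfies

$$\dot\alpha=2\alpha(1-\alpha),\qquad \dot\omega=-\omega(2\alpha+\omega^2),\qquad \alpha(0)\ge s^2 .$$

So $(u,v)$ converges exponentially to an orthonormal pair, uniformly in $n$.

The two vectors turn away from each other, $u$ at angular speed $\omega\sqrt\alpha$ and $v$ at speed $\omega\sqrt\alpha/|v|^2$. Their angle opens by $\arcsin|a|$ in total, and $u$ accounts for at most half of this. Hence

$$u(\infty)^\top\hat a\ge\sin(\tfrac12\arcsin|a|)\ge|a|/2. \tag{13}$$

*Comparison with the flow.* Put

$$\tilde\Psi=P+\hat a(v-\hat a)^\top+e_nu^\top,\qquad \tilde X=(|v|^2-1)\hat a\hat a^\top+\omega(\hat ae_n^\top+e_n\hat a^\top).$$

Direct calculation gives $\tilde\Psi(0)=\Psi(0)+o(1)$, $\tilde\Psi\tilde\Psi^\top-G^*=\tilde X+o(1)$, and

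$$\tfrac d{dt}\tilde\Psi=-(\tilde X-\omega^2e_ne_n^\top)\tilde\Psi .$$

Since $\|\hat a\|_\infty\to0$, we also have $\mathcal F(\tilde X)=\tilde X-\omega^2e_ne_n^\top+o(1)$.

Fix a time $t_1$. While $\|\Psi-\tilde\Psi\|\le1$ and $|\bar u|\le2$, Lemma 2 applies. It gives $\frac d{dt}\bar u=-\Psi^\top S\mathbf 1=-n\bar u+O(1)$. As $|\bar u(0)|=1$, we get $|\bar u|\le e^{-nt}+C/n$.

The term $(J-\operatorname{diag}r)\Psi$ has norm $O(\sqrt n|\bar u|)$, so its integral over $[0,t_1]$ is $o(1)$. By (8) and the Lipschitz property of $\mathcal F$,

$$B=\mathcal F(\tilde X)+O(\|\Psi-\tilde\Psi\|)+o(1).$$

Grönwall's inequality now gives $\|\Psi-\tilde\Psi\|=o(1)$ on $[0,t_1]$, and the two conditions hold throughout.

Given a small $\delta>0$, choose $t_1$ so that $\|\tilde X(t_1)\|+|u(t_1)-u(\infty)|\le\delta/2$. For large $n$, we then have $\|X(t_1)\|+n^{-1/2}\le\delta$ and $r(t_1)=o(1)$. The squared singular values of $\Psi(t_1)$ on $E_n$ are within $\delta$ of $\kappa_n$.

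Lemma 3 therefore applies from time $t_1$, and gives $u_n(\infty)=u(\infty)+O(\delta)+o(1)$. Since $\delta$ is arbitrary, (13) yields

$$h_n^{(n)}=u_n(\infty)^\top(x+q\nu)\ge c/2-o(1).\qquad∎$$

### A.7 Proof of Corollary 4

(a) Suppose states $1,\dots,k$ have been visited. At a state $2\le i<k$, the ranking gives $h_{i+1}>h_j$ for every $j<i$, so the actor advances. At state $k$, the next state has similarity at least $c$, which exceeds that of every state before $k$. Each episode therefore discovers one state.

Under the pruned reward, once $n-1$ states are known, the actor chooses uniformly at states $2,\dots,n-2$. Reaching the goal requires $n-3$ consecutive correct choices. By a union bound, each episode succeeds with probability at most $TK^{-(n-3)}$.

(b) Take $T\ge2$, and let the two actions at the start lead to a left and a right state. The left state leads to the goal, and the right state leads back to the start.

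With probability $1/2$, the left state is discovered first. Its similarity becomes 0, so the next episode discovers the right state. Their similarities are then $-c/2$ and $c$. From then on the actor always goes right, and the buffer never changes. If the right state is discovered first, the roles are reversed and the goal is found.

Under the pruned reward the two visited states tie, so the goal is found almost surely. ∎
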